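\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem (Informal)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption*}{Assumption (A0)}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RIP}{\mathrm{RIP}}
\newcommand{\NDS}{\mathrm{NDS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}

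\title{Average-case equivalence of RIP certification\\ and dense subgraph refutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Berthet and Plan showed that an efficient certifier of the restricted isometry property (RIP) for random matrices would detect dense subgraphs planted in a random graph. We ask whether dense subgraphs are the only obstacle, and prove a converse. Any algorithm that certifies the absence of dense subgraphs in an Erd\H{o}s--R\'enyi graph yields an RIP certifier that never accepts a matrix lacking the property. For matrices of bounded aspect ratio, the two tasks are equivalent at matching parameters, up to a squared logarithm in the distortion. For every aspect ratio, we show that the entry distribution is irrelevant: a certifier that accepts with inverse polynomial probability under one sub-Gaussian distribution gives a certifier that accepts with high probability under any other, at the cost of a constant factor in the distortion. These reductions are unconditional. They identify an assumption on random graphs that is both necessary and sufficient for the hardness of RIP certification at polynomially small distortion.
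\end{abstract}

\section*{Introduction}

A matrix $X\in\R^{n\times p}$ has the restricted isometry property $\RIP_{n,p}(k,\theta)$ if it preserves the squared length of every $k$-sparse vector up to a factor $1\pm\theta$ \citep{CanTao05}. This is the standard sufficient condition for efficient sparse recovery. Random matrices satisfy it once $n$ is of order $k\log(p)/\theta^2$, whereas the recent explicit construction of \citet{KumMix26} needs $n=k^{3/2+o(1)}$. It would therefore be useful to draw a matrix at random and then prove that the draw was good. Bounding the inner products between columns gives such a proof only when $n$ is of order $k^2\log(p)/\theta^2$.

\citet{WanBerPla16} explained this gap by a reduction. They assume that a dense subgraph on $m^{1/2-\delta}$ vertices, planted in $\cG(m,1/2)$, cannot be detected in polynomial time. For each $\alpha<1$ they then exhibit parameters with $n\gg k^{1+\alpha}\log(p)/\theta^2$ at which no sub-Gaussian entry distribution admits an efficient certifier. They deliberately weaken the planted clique hypothesis, and they let the designer of the certifier choose the distribution.

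These two choices lead to two questions. First, how far can the assumption be weakened? If dense subgraphs turned out to be easy to rule out, would RIP be easy to certify? Second, can the choice of distribution ever help, whatever the truth about graphs? A certifier might exploit the arithmetic of a sign matrix, or the rotational invariance of a Gaussian one. We answer the first question for bounded aspect ratios and the second for all aspect ratios.

\begin{theorem*}
Let $p=O(n)$. Up to a factor $\log^2p$ in $\theta$, certifying $\RIP_{n,p}(k,\theta)$ for a random matrix is exactly as hard as certifying that $\cG(p,1/2)$ has no $k$ vertices of edge density $1/2+\theta\sqrt n/k$. For arbitrary $p$, and up to a constant factor in $\theta$, the difficulty of certification is the same for all sub-Gaussian entry distributions.
\end{theorem*}

The converse calls for a different kind of reduction from those used for lower bounds. Reductions between detection problems \citep{BerRig13,BreBreHul18,BreBre19} need to work only on the null and planted distributions. Ours must output a certifier, which has to reject \emph{every} bad matrix. We use convexity. Given the input, we generate many instances of the other problem, each with the correct marginal law, whose average is nearly a multiple of the input. The certificates for these instances, together with a direct check on the remainder, form a certificate for the input. Comparing random vectors through conditional expectations is classical \citep[Chapter~4]{LedTal91}. The work here is to find couplings that can be sampled and lose little, and to control the bias that arises when the given certifier rejects most instances.

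The closest earlier result is that of \citet{BreHar25}, who gave the first reductions from the sparse spiked covariance model to the spiked Wigner model. They obtain an equivalence at all hard parameters for $n\gg p^3$, and an equivalence of computational thresholds for $n\asymp p$. Their results concern detection and recovery, and do not produce certifiers. \citet{DinKunWeiBan21} gave low-degree evidence that RIP certification at constant distortion takes time $p^{\tilde\Omega(k^2/n)}$ for Gaussian matrices, and remarked that their argument does not seem to extend to other ensembles. For small constant distortion, Theorem~\ref{Thm:Univ} supplies the extension. Universality is known for lower bounds in submatrix detection \citep{BreBreHul19}, and \citet{Xu24} transfers the norm bounds behind sum-of-squares lower bounds between random graph models. Our statements apply to arbitrary certifiers and use no hardness assumption. Lower bounds for refuting dense subgraphs appear in \citet{BreJia23}. Amplification of success probabilities for planted clique was developed, by other methods, in \citet{HirShi24}.

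Section~\ref{SEC:def} defines the two properties. Section~\ref{SEC:univ} develops two general facts about certifiers and shows that the distribution is irrelevant. Section~\ref{SEC:equiv} contains the equivalence with dense subgraph refutation and its consequences. The main results are proved in Appendix~\ref{SEC:Proofs}, and the tools they use in Appendix~\ref{SEC:Aux}.

\section{Restricted Isometry and Dense Subgraphs}
\label{SEC:def}

\subsection{Formulation}

We write $\|\cdot\|_\op$, $\|\cdot\|_\Fr$ and $\|\cdot\|_\infty$ for the operator, Frobenius and entrywise maximum norms. For a symmetric matrix $M$, let $M^\circ$ be $M$ with its diagonal set to zero, and define
\[
\Lambda_k(M):=\max_{\|u\|_2=1,\ \|u\|_0\le k}u^\top Mu,
\qquad
D_k(M):=\max_{\#K=k}\frac{\one_K^\top M\one_K}{k}.
\]
Each of these two functions $F$ is subadditive and positively homogeneous, and satisfies
\begin{equation}
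\label{Eq:F}
F(M)\le\min\bigl\{\|M\|_\Fr,\ k\|M\|_\infty\bigr\}.
\end{equation}

\begin{definition}
For a sign $s\in\{+,-\}$ and $\theta>0$, let $\RIP^s_{n,p}(k,\theta)$ be the set of $X\in\R^{n\times p}$ with $\Lambda_k\bigl(s(X^\top X-I_p)\bigr)\le\theta$. The intersection of these two sets is $\RIP_{n,p}(k,\theta)$.
\end{definition}

The diagonal of $X^\top X$ can be inspected directly, so we mostly work with $\Gamma(X):=(X^\top X)^\circ$. We identify a graph with its signed adjacency matrix $A$, whose entries are $1$ on edges, $-1$ on non-edges and $0$ on the diagonal.

\begin{definition}
A graph on $m$ vertices has \emph{no dense subgraph}, written $A\in\NDS_m(\kappa,\epsilon)$, if every set of $\kappa$ vertices spans fewer than $(1/2+\epsilon)\binom\kappa2$ edges. Equivalently, $D_\kappa(A)<2\epsilon(\kappa-1)$.
\end{definition}

\subsection{Random inputs}

Fix $\sigma\ge1$. As in \citet{WanBerPla16}, $\cQ$ is the class of laws of real random variables $\xi$ with mean zero, variance one and $\E e^{t\xi}\le e^{\sigma^2t^2/2}$ for all $t$. For $Q\in\cQ$, a \emph{$Q$-matrix} is an $n\times p$ matrix $X$ for which the $\sqrt nX_{ij}$ are independent with law $Q$. When $Q=\cN(0,1)$ we call it a \emph{Gaussian design}. Random graphs have law $\cG(m,1/2)$. We write $W_m$ for the $m\times m$ Gaussian orthogonal ensemble, with variance $1$ off the diagonal and $2$ on it.

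All parameters are sequences indexed by $n$, with $2\le k\le p$, and we put $N:=np$. A probability is \emph{negligible} if it is $O(N^{-b})$ for every $b$. The letters $C,c$ denote positive constants that depend only on $\sigma$ and may change from line to line.

\begin{definition}
The sequence $(p,k,\theta)$ is \emph{admissible} if $\theta\le1$ and
\[
n\theta^2\gg(k+\log^2N)\log N .
\]
\end{definition}

When $p\ge n$ and $k\ge\log^2p$, this is the usual regime $n\gg k\log(p)/\theta^2$ in which random matrices are RIP.

\section{Universality of Certification}
\label{SEC:univ}

\subsection{Weak and strong certifiers}

Algorithms are randomized and run in time polynomial in $N$. As is usual for statistical reductions, they may compute with real numbers, diagonalize symmetric matrices and sample from fixed univariate laws. Parameter sequences are assumed to be computable in polynomial time.

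\begin{definition}
An algorithm is \emph{sound} for a property if it never accepts an input lacking the property, whatever its random choices. A property of a random input is
\begin{itemize}
\item \emph{weakly certifiable} if, for some $a>0$, a sound algorithm accepts with probability at least $N^{-a}$ for all large $n$;
\item \emph{strongly certifiable} if, for every $b>0$, a sound algorithm accepts with probability at least $1-N^{-b}$ for all large $n$.
\end{itemize}
\end{definition}

The certifiers of \citet{WanBerPla16} accept with probability about $2/3$ or more, and lie between these two notions. The weak notion is what one needs to generate RIP matrices by rejection sampling in expected polynomial time. The strong notion allows union bounds: it lets us certify polynomially many inputs at once, provided that each has the correct marginal law.

\subsection{Certifier properties}

The first proposition turns a coupling into a reduction. Below, $M$ and $M'$ are maps, computable in polynomial time, from inputs to symmetric matrices of a common size.

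\begin{proposition}
\label{Prop:Transfer}
Let $F$ be $\Lambda_k$ or $D_k$, let $T>0$ and let $\lambda\ge N^{-O(1)}$. Let $(X,Y)$ be a pair of random inputs such that $Y$ can be sampled given $X$ in polynomial time and $\E\|M'(Y)\|_\Fr^2\le N^{O(1)}$. Suppose that, except with negligible probability, there is $t=t(X)\in[0,T]$ with
\[
\bigl\|M(X)-t\,\E\{M'(Y)\mid X\}\bigr\|_\infty\le T\lambda/k .
\]
If $F(M'(Y))\le\lambda$ is strongly certifiable, then so is $F(M(X))\le3T\lambda$.
\end{proposition}

A weak certifier cannot be used in this way, because we may only average the instances that it accepts. However, conditioning on an event of inverse polynomial probability moves the mean of a sub-Gaussian vector very little in Euclidean norm, and this displacement can be measured. This leads to the next result.

\begin{proposition}
\label{Prop:Amplify}
\textup{(i)} Let $(p,k,\theta)$ be admissible and $Q\in\cQ$. If $\RIP^s_{n,p}(k,\theta)$ is weakly certifiable for $Q$-matrices, then $\Lambda_k(s\Gamma(X))\le99\theta$ is strongly certifiable for $Q$-matrices.

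\textup{(ii)} Let $\log p\asymp\log n$, $\lambda\ge\log p$ and $A\sim\cG(p,1/2)$. If $D_k(A)\le\lambda$ is weakly certifiable, then $D_k(A)\le8\lambda$ is strongly certifiable.
\end{proposition}

\subsection{Changing the distribution}

\begin{theorem}
\label{Thm:Univ}
Let $(p,k,\theta)$ be admissible and let $Q,Q'\in\cQ$. If $\RIP_{n,p}(k,\theta)$ is weakly certifiable for $Q$-matrices, then $\RIP_{n,p}(k,C\theta)$ is strongly certifiable for $Q'$-matrices. The same holds for $\RIP^+$ and for $\RIP^-$ separately.
\end{theorem}

The dimensions and the sparsity are unchanged, and the aspect ratio is arbitrary. The proof passes through the Gaussian design. A sub-Gaussian variable is a constant multiple of a conditional expectation of a Gaussian one, which gives one direction. No such entrywise coupling exists in the other direction when $Q$ is bounded. There we rotate the rows at random, keep only the signs, and recover the Gram matrix from the arcsine identity.

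All our reductions make polynomially many black-box calls, so they also preserve superpolynomial running times up to polynomial factors. In particular, at admissible parameters, the conditional lower bound of \citet{DinKunWeiBan21} holds for every $Q\in\cQ$ and every fixed $\theta<1/C$, under the same hypothesis on the spiked Wishart model.

\section{Equivalence with Dense Subgraph Refutation}
\label{SEC:equiv}

\subsection{Reductions in both directions}

\begin{theorem}
\label{Thm:Main}
Let $\log p\asymp\log n$ and $Q\in\cQ$.

\textup{(i)} Let $(p,k,\theta)$ be admissible, and suppose that $\RIP^s_{n,p}(k,\theta)$ is weakly certifiable for $Q$-matrices for one sign $s$. Let $m\le p$ satisfy $\log m\asymp\log n$, and let $2\le\kappa\le k\wedge m$. Then $\NDS_m(\kappa,\epsilon)$ is strongly certifiable with
\[
\epsilon=C\,\frac{\theta\sqrt{n\vee m}}{\kappa}.
\]

\textup{(ii)} Let $k\le p/3$ and $(\log p)/k\le\epsilon\le1/2$, and suppose that $\NDS_p(k,\epsilon)$ is weakly certifiable. Then $\RIP_{n,p}(k,\theta)$ is strongly certifiable for $Q$-matrices with
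\[
\theta=C\,\frac{\epsilon k\sqrt{n\vee p}}{n}\,\log^2p .
\]
\end{theorem}

For $p=O(n)$, taking $m=p$ and $\kappa=k$ gives the correspondence $\epsilon\leftrightarrow\theta\sqrt n/k$ of the introduction. Both parts go through the Gaussian orthogonal ensemble, and this step loses no logarithm.

\begin{proposition}
\label{Prop:GOE}
Let $\log p\asymp\log n$ and $Q\in\cQ$.

\textup{(i)} Under the hypotheses of Theorem~\ref{Thm:Main}\textup{(i)}, $\Lambda_k(W_m^\circ)\le C\theta\sqrt{n\vee m}$ is strongly certifiable.

\textup{(ii)} If $\lambda\ge\log p$ and $\Lambda_k(W_p^\circ)\le\lambda$ is strongly certifiable, then $\RIP_{n,p}(k,C\lambda\sqrt{n\vee p}/n)$ is strongly certifiable for $Q$-matrices.
\end{proposition}

Thus, for $p=O(n)$, a certifier for either half of the RIP gives one for the whole property, with constant loss. For $p\asymp n$ and $k\ll n/\log n$, the proposition also locates the question of constant distortion raised by \citet{WanBerPla16}. Certification is possible for every fixed $\theta>0$ if and only if $\Lambda_k(W_p^\circ)\le\beta\sqrt p$ is strongly certifiable for every fixed $\beta>0$, that is, if and only if the spectral bound can be improved by every constant factor.

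To prove the proposition, we round the spectrum of one matrix at random to a projection of rank about half the dimension. We then align a fresh sample of the other ensemble with that projection. Aligning eigenspaces is the quiet planting device of \citet{BanKunWei20}. The random rounding makes the conditional mean of the off-diagonal part exactly proportional to that of the input. For Theorem~\ref{Thm:Main}(ii), a further difficulty is that the graph certifier only controls indicator vectors of one size. We reach all sparse vectors with an explicit family of block Hadamard transforms.

\subsection{A necessary and sufficient assumption}

Assumption \textbf{(A1)} of \citet{WanBerPla16} concerns a fixed $\epsilon\in(0,1/2]$, any $\delta\in(0,1/2)$ and any $\kappa\to\infty$ with $\kappa=O(m^{1/2-\delta})$. It asks us to test $\cG(m,1/2)$ against the same graph with an arbitrary $\kappa$-vertex graph of density at least $1/2+\epsilon$ planted at a random location. It states that, for every polynomial time test, the sum of the two error probabilities has limit inferior greater than $1/3$. We replace it by the following statement, in which we take $n=p=m$.

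\begin{assumption*}
For every $\delta\in(0,1/4)$, the property $\NDS_m(\lfloor\sqrt m\rfloor,m^{-\delta})$ is not weakly certifiable.
\end{assumption*}

This property holds with high probability, by a union bound. Enumerating small vertex sets certifies it in time $\exp\{O(m^{2\delta}\log^2m)\}$, whereas the same method solves the problem in \textbf{(A1)} in quasi-polynomial time.

\begin{theorem}
\label{Thm:A0}
The following statements are equivalent.
\begin{itemize}
\item[\textup{(a)}] Assumption \textup{\textbf{(A0)}} holds.
\item[\textup{(b)}] For every $Q\in\cQ$, every $\delta>0$ and every sequence with $n\le p\le n^{O(1)}$ and $\theta\le n^{-\delta}\min(1,k/\sqrt n)$, the property $\RIP_{n,p}(k,\theta)$ is not weakly certifiable for $Q$-matrices.
\item[\textup{(c)}] For some $Q\in\cQ$ and every $\delta\in(0,1/4)$, the property $\RIP_{n,2n}(\lfloor\sqrt n\rfloor,n^{-\delta})$ is not strongly certifiable for $Q$-matrices.
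\end{itemize}
\end{theorem}

Under the original assumption, the polynomial gap to $k^2/\theta^2$ disappears.

\begin{corollary}
\label{Cor:A1}
Assume \textup{\textbf{(A1)}}. Let $(p,k,\theta)$ be admissible, with $n\le p\le n^{O(1)}$, $\theta\le n^{-\delta}$ for some $\delta>0$, and $n=o(k^2/\theta^2)$. Then neither $\RIP^+_{n,p}(k,\theta)$ nor $\RIP^-_{n,p}(k,\theta)$ is weakly certifiable, for any $Q\in\cQ$. In particular, \textup{\textbf{(A1)}} implies \textup{\textbf{(A0)}}.
\end{corollary}

These results cover $k\gg\sqrt n$ for every $Q$. \citet{WanBerPla16} reach such sparsities by averaging blocks of entries, an operation that preserves $Q$ only when $Q$ is Gaussian. (Their main theorem does not need this step.)

Two questions remain open. When $p\gg n$, the two parts of Theorem~\ref{Thm:Main} differ by a further factor $p/n$, and we do not know whether very wide matrices are harder to certify than graphs. Also, our converse starts from a refutation algorithm. We do not know whether a detection algorithm, of the kind excluded by \textbf{(A1)}, would already give a nontrivial RIP certifier.

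\appendix

\section{Proofs of Main Results}
\label{SEC:Proofs}

For an admissible sequence, fix $\ell=\ell_n$ with
\begin{equation}
\label{Eq:ell}
\log N\ll\ell\qquad\text{and}\qquad(k+\ell^2)\ell\ll n\theta^2 .
\end{equation}
Since $\ell\ll n$, the sub-Gaussian tail bound and Bernstein's inequality show that a $Q$-matrix satisfies
\begin{equation}
\label{Eq:Good}
\|X\|_\infty\le\sqrt{\ell/n}\qquad\text{and}\qquad\|X^\top X-I_p\|_\infty\le\sqrt{\ell/n}=o(\theta)
\end{equation}
except with probability $CN^2e^{-c\ell}$, which is negligible. The moment condition of Proposition~\ref{Prop:Transfer} is immediate in each application below.

\begin{proof}[Proof of Theorem~\ref{Thm:Univ}]
A certifier for the RIP is sound for both of its halves, and two strongly certifiable properties can be certified together. It is therefore enough to treat one sign $s$. By Proposition~\ref{Prop:Amplify}(i), $\Lambda_k(s\Gamma)\le99\theta$ is strongly certifiable for $Q$-matrices.

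\emph{Step 1: a certifier for Gaussian designs.} We use the median split of \citet{WanBerPla16}. Let $Q^+$ and $Q^-$ be the images of the uniform laws on $(1/2,1)$ and $(0,1/2)$ under the quantile function of $Q$. Then $Q=(Q^++Q^-)/2$, and $Q^\pm$ has mean $\pm\mu$, where $\mu=\E|\xi-\xi_0|$ for $\xi\sim Q$ and a median $\xi_0$. Since $|\xi_0|=|\E(\xi-\xi_0)|\le\mu$, H\"older's inequality gives
\[
1\ge\E|\xi|\ge\mu\ge\tfrac12\E|\xi|\ge\tfrac12(\E\xi^4)^{-1/2}\ge c .
\]

Let $X$ be a Gaussian design with columns $X_1,\dots,X_p$. Draw a Haar orthogonal $n\times n$ matrix $O$. Then draw each $\sqrt nY_{ij}$ independently from $Q^+$ or $Q^-$, according to the sign of $(OX)_{ij}$. These signs are independent and uniform, so $Y$ is a $Q$-matrix. Each row $o$ of $O$ is uniform on the sphere. Hence, for $i\ne j$, the arcsine identity of Sheppard and Grothendieck gives
\[
\E\{\Gamma(Y)_{ij}\mid X\}
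=\mu^2\,\E\bigl\{\operatorname{sgn}\langle o,X_i\rangle\operatorname{sgn}\langle o,X_j\rangle\bigm|X\bigr\}
=\frac{2\mu^2}{\pi}\arcsin\frac{\langle X_i,X_j\rangle}{\|X_i\|_2\|X_j\|_2}.
\]
On the event~\eqref{Eq:Good}, the arcsine differs from $\Gamma(X)_{ij}$ by at most $C\ell/n$, and this is $o(\theta/k)$ by~\eqref{Eq:ell}. Proposition~\ref{Prop:Transfer} with $t=T=\pi/(2\mu^2)$ shows that
\begin{equation}
\label{Eq:Gauss}
\Lambda_k(s\Gamma(X))\le C\theta\quad\text{is strongly certifiable for Gaussian designs.}
\end{equation}

\emph{Step 2: a certifier for $Q'$-matrices.} Let $\xi\sim Q'$ and $\zeta\sim\cN(0,1/2)$ be independent, and let $\varphi$ be the standard normal density. The density $f$ of $\xi/(2\sigma)+\zeta$ satisfies
\[
f(w)=\pi^{-1/2}\,\E e^{-(w-\xi/(2\sigma))^2}
\le\pi^{-1/2}e^{-w^2}\,\E e^{w\xi/\sigma}
\le\pi^{-1/2}e^{-w^2/2}=\sqrt2\,\varphi(w).
\]
So $2\varphi-f$ is a probability density with mean zero. Given $\xi$, output $\xi/(2\sigma)+\zeta$ with probability $1/2$, and otherwise output an independent draw from $2\varphi-f$. The output is standard normal, and its conditional mean is $\xi/(4\sigma)$. Apply this independently to the entries of $\sqrt nX$, where $X$ is a $Q'$-matrix, and divide by $\sqrt n$. We obtain a Gaussian design $Y$ with
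\begin{equation}
\label{Eq:Gaussianize}
\Gamma(X)=16\sigma^2\,\E\{\Gamma(Y)\mid X\}.
\end{equation}
By~\eqref{Eq:Gauss} and Proposition~\ref{Prop:Transfer}, $\Lambda_k(s\Gamma(X))\le C\theta$ is strongly certifiable for $Q'$-matrices. Finally, we check directly that the diagonal entries of $X^\top X-I_p$ are at most $\theta$ in absolute value. By~\eqref{Eq:Good}, this check fails with negligible probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:GOE}]
Let $X$ be an $n\times m$ Gaussian design. For $x\ge0$, put $\eta=(\sqrt m+x)/\sqrt n$. Standard bounds on the singular values of Gaussian matrices \citep[Corollary~5.35]{Ver12} give
\begin{equation}
\label{Eq:Norms}
\begin{split}
\Prob\bigl\{\|W_m\|_\op>C(\sqrt m+x)\bigr\}&\le2e^{-x^2},\\
\Prob\bigl\{\|X^\top X-I_m\|_\op>C(\eta+\eta^2)\bigr\}&\le2e^{-x^2}.
\end{split}
\end{equation}
For $x=\sqrt m$ and $\log m\asymp\log N$, these probabilities are negligible.

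(i) Statement~\eqref{Eq:Gauss} also holds for $n\times m$ designs, because we can append $p-m$ fresh columns. Lemma~\ref{Lemma:Spectral} below lets us sample such a design $Y$ given $W_m$, with
\[
W_m^\circ=t\,\E\{\Gamma(Y)\mid W_m\},\qquad 0\le t\le C\|W_m\|_\op\sqrt{(n\vee m)/m}.
\]
By~\eqref{Eq:Norms} and Proposition~\ref{Prop:Transfer}, $\Lambda_k(sW_m^\circ)\le C\theta\sqrt{n\vee m}$ is strongly certifiable. The sign can be dropped, since $-W_m$ has the same law as $W_m$.

(ii) By the same symmetry, $\Lambda_k(sW_p^\circ)\le\lambda$ is strongly certifiable for both signs. Given a Gaussian design $X$, Lemma~\ref{Lemma:Spectral} lets us sample $W_p$ with
\[
\Gamma(X)=t\,\E(W_p^\circ\mid X),\qquad 0\le t\le C\|X^\top X-I_p\|_\op/\sqrt p .
\]
By~\eqref{Eq:Norms}, $t\le C\sqrt{n\vee p}/n$ except with negligible probability. Proposition~\ref{Prop:Transfer} shows that $\Lambda_k(s\Gamma(X))\le C\lambda\sqrt{n\vee p}/n$ is strongly certifiable for Gaussian designs, for both signs. Applying it again with~\eqref{Eq:Gaussianize} gives the same conclusion for $Q$-matrices. It remains to check that the diagonal of $X^\top X-I_p$ is bounded by $(\log p)/\sqrt n$. By Bernstein's inequality, this fails with probability at most $2pe^{-c\log^2p}$, which is negligible.
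\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
(i) Given $A\sim\cG(m,1/2)$, multiply each entry above the diagonal by the absolute value of an independent standard normal variable. Extend by symmetry and add an independent $\cN(0,2)$ diagonal. The result is a copy of $W_m$ with $A=\sqrt{\pi/2}\,\E(W_m^\circ\mid A)$. By Propositions~\ref{Prop:GOE}(i) and~\ref{Prop:Transfer}, $\Lambda_k(A)\le C\theta\sqrt{n\vee m}$ is strongly certifiable. The claim follows, because $D_\kappa(A)\le\Lambda_k(A)$ and $2\epsilon(\kappa-1)\ge\epsilon\kappa$.

(ii) Put $\lambda=2\epsilon k$. By Proposition~\ref{Prop:Amplify}(ii), $D_k(A)\le8\lambda$ is strongly certifiable for $A\sim\cG(p,1/2)$. In view of Proposition~\ref{Prop:GOE}(ii), it suffices to certify $\Lambda_k(W_p^\circ)\le C\lambda\log^2p$.

\emph{Step 1: bounded sparse vectors.} Let $q$ be the largest power of two with $q\le p/3$, and let $\kappa$ be the largest power of two with $\kappa\le(k\wedge q)/2$. Then $q>p/6\ge k/2$ and $\kappa>k/8$. For a $q\times q$ matrix $G$ with independent standard normal entries, define the $p\times p$ matrix
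\[
M(G):=\begin{pmatrix}0&G&0\\G^\top&0&0\\0&0&0\end{pmatrix}.
\]
Given $G$, draw independent signs $(A_{ij})_{i<j}$, where the mean of $A_{ij}$ is the point of $[-1,1]$ nearest to $M(G)_{ij}/\log p$. The entries of $G$ are independent and symmetric, so $A\sim\cG(p,1/2)$. Except with negligible probability, $\|G\|_\infty\le\log p$, and then $M(G)=(\log p)\,\E(A\mid G)$. By Proposition~\ref{Prop:Transfer}, $D_k(M(G))\le24\lambda\log p$ is strongly certifiable.

Suppose that this bound holds for both $G$ and $-G$. Let $I,J\subseteq\{1,\dots,q\}$ have size at most $\kappa$, and place them in the first and second blocks of indices. The third block has $p-2q\ge k$ indices, so we can use it to complete the two sets to a set of size $k$. This gives $|\one_I^\top G\one_J|\le12k\lambda\log p$. A vector with entries in $[0,1]$ is a convex combination of indicators of subsets of its support. Splitting vectors into positive and negative parts, we conclude that the property
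\begin{equation}
\label{Eq:Flat}
|x^\top Gy|\le48k\lambda\log p\quad\text{for all $\kappa$-sparse }x,y\in[-1,1]^q
\end{equation}
is strongly certifiable.

\emph{Step 2: all sparse vectors.} Let $\cU$ be the family of orthogonal matrices in Lemma~\ref{Lemma:Flatten} below. Each of the at most $q^4$ matrices $UGU'^\top$, with $U,U'\in\cU$, has the law of $G$. We can therefore certify~\eqref{Eq:Flat} for all of them at once. A $k$-sparse unit vector is a sum of at most eight $\kappa$-sparse vectors of norm at most one. So Lemma~\ref{Lemma:Flatten} shows that the property
\begin{equation}
\label{Eq:Bilinear}
|u^\top Gv|\le C\lambda\log^2p\quad\text{for all $k$-sparse unit vectors }u,v
\end{equation}
is strongly certifiable. A $p\times p$ standard normal matrix can be cut into at most $36$ blocks, each of which can be padded to size $q\times q$ with fresh entries. Hence~\eqref{Eq:Bilinear}, with a larger $C$, is also strongly certifiable in dimension $p$.

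\emph{Step 3: symmetrization.} Given $W_p$, draw an independent antisymmetric matrix $W'$ with independent standard normal entries above the diagonal. Then $G=(W_p+W')/\sqrt2$ has independent standard normal entries, and $u^\top W_pu=\sqrt2\,u^\top Gu$. Thus~\eqref{Eq:Bilinear} bounds $|u^\top W_pu|$ for all $k$-sparse unit vectors, and in particular it bounds the diagonal of $W_p$. This certifies $\Lambda_k(W_p^\circ)\le C\lambda\log^2p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:A0}]
(a)$\Rightarrow$(b). Suppose that (b) fails for some $Q$, $\delta$ and $(p,k,\theta)$. We may assume that $\delta<1/4$. Put $k'=\lfloor\sqrt n\rfloor$. We claim that
\[
\RIP_{n,p}(k,\theta)\subseteq\RIP_{n,p}(k',5n^{-\delta}).
\]
This is clear if $k\ge k'$. Otherwise we use the scaling bound behind the lazy algorithm of \citet{KoiZou14}. Let $X\in\RIP_{n,p}(k,\theta)$, so that $\Lambda_k(\pm\Gamma(X))\le2\theta$. Let $u$ be a unit vector supported in a set of size $k'$, and let $v$ be its restriction to a uniformly random $k$-subset of that set. Then
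\[
\frac{k(k-1)}{k'(k'-1)}\,|u^\top\Gamma(X)u|=|\E\,v^\top\Gamma(X)v|\le2\theta\,\E\|v\|_2^2=\frac{2\theta k}{k'}.
\]
Hence $|u^\top(X^\top X-I_p)u|\le\theta+4\theta k'/k\le5n^{-\delta}$, which proves the claim. The sequence $(p,k',5n^{-\delta})$ is admissible for large $n$. Theorem~\ref{Thm:Main}(i), with $m=n$ and $\kappa=k'$, now shows that $\NDS_n(k',n^{-\delta/2})$ is strongly certifiable. So (a) fails.

(b)$\Rightarrow$(c). Apply (b) with $\delta/2$ in place of $\delta$.

(c)$\Rightarrow$(a). Suppose that \textbf{(A0)} fails for some $\delta$. Apply Theorem~\ref{Thm:Main}(ii) with $p=2n$, $k=\lfloor\sqrt p\rfloor$ and $\epsilon=p^{-\delta}$. For every $Q$, it gives a strong certifier with distortion $Cn^{-\delta}\log^2n$, which is at most $n^{-\delta/2}$ for large $n$. So (c) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:A1}]
Suppose that one half of the RIP is weakly certifiable. Let $\epsilon$ be as in \textbf{(A1)}, and take $m=n$ and $\kappa=\lceil C\theta\sqrt n/\epsilon\rceil$. Then $\kappa\to\infty$, $\kappa=O(m^{1/2-\delta})$ and $\kappa=o(k)$. By Theorem~\ref{Thm:Main}(i), $\NDS_m(\kappa,\epsilon)$ is strongly certifiable. The certifier accepts $\cG(m,1/2)$ with probability tending to one and rejects every planted instance, which contradicts \textbf{(A1)}. The sequences in Theorem~\ref{Thm:A0}(c) satisfy the hypotheses of the corollary, so \textbf{(A0)} follows.
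\end{proof}

In the next lemma, an \emph{ensemble} is one of two random inputs, each with an associated symmetric $m\times m$ matrix. The first is $W_m$, with matrix $S=W_m$. The second is an $n\times m$ Gaussian design $X$, with matrix $S=X^\top X-I_m$. An orthogonal matrix $U$ acts by $W_m\mapsto U^\top W_mU$ and $X\mapsto XU$. In both cases the action preserves the law and sends $S$ to $U^\top SU$.

\begin{lemma}
\label{Lemma:Spectral}
Let $m\ge2$. Given a sample $X$ of one ensemble, with matrix $S$, we can draw in polynomial time a sample of the other, with matrix $S'$, such that
\[
\E\{(S')^\circ\mid X\}=\frac{g}{6\|S\|_\op}\,S^\circ .
\]
Here $g$ is deterministic. It satisfies $g\ge c\sqrt m$ if the output is $W_m$, and $g\ge c\sqrt{m/(n\vee m)}$ if the output is a Gaussian design.
\end{lemma}

\begin{proof}
\emph{Rounding to a projection.} Put $r=\lfloor m/2\rfloor$. Write $S=\sum_is_iv_iv_i^\top$ in an orthonormal eigenbasis, let $\bar s$ be the mean eigenvalue, and define
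\[
\pi_i:=\frac rm+\frac{s_i-\bar s}{6\|S\|_\op}.
\]
Since $1/3\le r/m\le1/2$, these numbers lie in $[0,1]$, and their sum is $r$. We draw an $r$-subset $I$ with $\Prob(i\in I)=\pi_i$ by systematic sampling \citep{Mad49}. That is, we cut $[0,r)$ into consecutive half-open intervals of lengths $\pi_i$, and select those that meet $\omega+\mathbb Z$ for a uniform $\omega\in[0,1)$. The projection $\Pi=\sum_{i\in I}v_iv_i^\top$ satisfies
\begin{equation}
\label{Eq:Pi}
\E(\Pi\mid X)=\frac rmI_m+\frac{S-\bar sI_m}{6\|S\|_\op}.
\end{equation}
To remove any dependence on the choice of eigenbasis, we run this procedure on $O^\top SO$ for a Haar matrix $O$ and conjugate the result back. This preserves~\eqref{Eq:Pi}. Since $O^\top SO$ is independent of $O$, the marginal law of $\Pi$ is then uniform on projections of rank $r$.

\emph{Aligning a fresh sample.} Draw an independent sample $Y_0$ of the other ensemble. Let $S_0$ be its matrix, with eigenvalues $\tau_1\ge\dots\ge\tau_m$, and let $\Pi_0$ project onto the span of its first $r$ eigenvectors. Draw $U$ uniformly among the orthogonal matrices with $U^\top\Pi_0U=\Pi$, and output the image of $Y_0$ under $U$. Because $\Pi$ is uniform and independent of $Y_0$, the matrix $U$ is Haar distributed given $Y_0$. So the output has the required law.

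Let $\alpha$ be the mean of $\tau_1,\dots,\tau_r$ and $\beta$ the mean of $\tau_{r+1},\dots,\tau_m$. Given $(X,\Pi,Y_0)$, the matrix $S'=U^\top S_0U$ commutes with $\Pi$, and its law is invariant under orthogonal maps of the range and of the kernel of $\Pi$. Its conditional mean is therefore $\alpha\Pi+\beta(I_m-\Pi)$. Together with~\eqref{Eq:Pi}, this gives the stated identity with $g=\E(\alpha-\beta)$.

\emph{Bounding $g$.} We have $\sum_i(\tau_i-\tau_r)^2=\|S_0-\tau_rI_m\|_\Fr^2\ge\|S_0^\circ\|_\Fr^2$, and so
\[
\alpha-\beta\ge\frac1m\sum_{i=1}^m|\tau_i-\tau_r|\ge\frac{\|S_0^\circ\|_\Fr^2}{2m\|S_0\|_\op}.
\]
By H\"older's inequality and the bound $\|S_0^\circ\|_\Fr^2\le m\|S_0\|_\op^2$,
\[
\E\|S_0^\circ\|_\Fr^2
\le\biggl(\E\frac{\|S_0^\circ\|_\Fr^2}{\|S_0\|_\op}\biggr)^{2/3}\Bigl(\E\|S_0^\circ\|_\Fr^2\|S_0\|_\op^2\Bigr)^{1/3}
\le m\,(2g)^{2/3}\bigl(\E\|S_0\|_\op^4\bigr)^{1/3}.
\]
For $W_m$, the left side is $m(m-1)$, and~\eqref{Eq:Norms} gives $\E\|S_0\|_\op^4\le Cm^2$. Hence $g\ge c\sqrt m$. For a Gaussian design with $m<2n$, the left side is $m(m-1)/n$, and~\eqref{Eq:Norms} gives $\E\|S_0\|_\op^4\le C(m/n)^2$. Hence $g\ge c\sqrt{m/n}$. If $m\ge2n$, then $Y_0^\top Y_0$ has rank at most $r$, so $\alpha-\beta=\|Y_0\|_\Fr^2/r$ and $g=m/r\ge2$.
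\end{proof}

The last lemma combines the dyadic decomposition familiar from flat RIP \citep{BouDilFor11} with a spreading step. Spreading a sparse vector by Hadamard-type rotations also underlies the reflection cloning of \citet{BreBreHul18}. Here it must work for all sparse vectors at once.

\begin{lemma}
\label{Lemma:Flatten}
Let $q$ and $\kappa\le q/2$ be powers of two. There is a family $\cU$ of at most $q^2$ orthogonal $q\times q$ matrices, computable in time polynomial in $q$, with the following property. Suppose that $G\in\R^{q\times q}$ satisfies $|x^\top UGU'^\top y|\le\rho$ for all $U,U'\in\cU$ and all $\kappa$-sparse $x,y\in[-1,1]^q$. Then, for all $\kappa$-sparse unit vectors $u$ and $v$,
\[
|u^\top Gv|\le8(1+\log_2\kappa)\,\rho/\kappa .
\]
\end{lemma}

\begin{proof}
Index the coordinates by the field $\mathbb F_q$. For each power of two $L\le\kappa$, fix an additive subgroup $V_L$ of size $L$. For $a\in\mathbb F_q\setminus\{0\}$, let $U_{L,a}$ apply an orthogonal Hadamard matrix, with entries $\pm L^{-1/2}$, on each coset of $aV_L$. These matrices form $\cU$. Let $\mathcal K$ be the convex hull of the vectors $U^\top x$, where $U\in\cU$ and $x\in[-1,1]^q$ is $\kappa$-sparse. By bilinearity, it suffices to show that every $\kappa$-sparse unit vector lies in $\{8(1+\log_2\kappa)/\kappa\}^{1/2}\,\mathcal K$.

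First let $w$ be supported in a set $J$ of size at most $j$, where $j\le\kappa$ is a power of two. Put $L=\kappa/j$ and choose $a$ uniformly. Call $i\in J$ \emph{isolated} if its coset of $aV_L$ contains no other point of $J$. For $i\ne i'$ we have $\Prob(i-i'\in aV_L)=(L-1)/(q-1)\le L/q$. So each $i\in J$ is isolated with probability at least $1-\kappa/q\ge1/2$. Define $w^a$, supported in $J$, by
\[
w^a_i:=w_i\,\frac{\one\{i\text{ is isolated}\}}{\Prob(i\text{ is isolated})}.
\]
Then $w=\E w^a$. Each coset contains at most one nonzero coordinate of $w^a$. Hence $U_{L,a}w^a$ has at most $jL=\kappa$ nonzero entries, each of absolute value at most $2\|w\|_\infty/\sqrt L$. It follows that
\begin{equation}
\label{Eq:Scale}
w\in2\sqrt{j/\kappa}\,\|w\|_\infty\,\mathcal K .
\end{equation}

Now let $u$ be a $\kappa$-sparse unit vector, and let $u^*_1\ge u^*_2\ge\cdots$ be the absolute values of its entries. For $0\le d\le\log_2\kappa$, the coordinates of ranks $2^d,\dots,2^{d+1}-1$ form a vector to which~\eqref{Eq:Scale} applies with $j=2^d$. By monotonicity, $\sum_d2^d(u^*_{2^d})^2\le2$. The Cauchy--Schwarz inequality then gives
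\[
\sum_d2\sqrt{2^d/\kappa}\;u^*_{2^d}\le\{8(1+\log_2\kappa)/\kappa\}^{1/2},
\]
which completes the proof.
\end{proof}

\section{Auxiliary Results}
\label{SEC:Aux}

\begin{proof}[Proof of Proposition~\ref{Prop:Transfer}]
Fix $b$. Let $B$ be a polynomial upper bound on $\E\|M'(Y)\|_\Fr^2$, and put $R=\lceil N^{b+1}k^2B/\lambda^2\rceil$. Take a sound algorithm for $F(M'(Y))\le\lambda$ that rejects with probability at most $N^{-b-1}/R$. Given $X$, draw $R$ conditionally independent copies of $Y$, and let $\bar M$ be the average of their matrices $M'(Y)$. Accept if every copy is accepted and
\[
\|M(X)-t\bar M\|_\infty\le2T\lambda/k\quad\text{for some }t\in[0,T].
\]
Each entry confines $t$ to an interval, so this condition can be checked in polynomial time.

If the algorithm accepts, then $F(\bar M)\le\lambda$ by convexity, and~\eqref{Eq:F} gives $F(M(X))\le t\lambda+2T\lambda\le3T\lambda$. So it is sound. By a union bound, some copy is rejected with probability at most $N^{-b-1}$. By Chebyshev's inequality,
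\[
\Prob\bigl[\|\bar M-\E\{M'(Y)\mid X\}\|_\Fr>\lambda/k\bigr]\le\frac{k^2B}{R\lambda^2}\le N^{-b-1}.
\]
Outside these two events and the negligible one in the statement, the algorithm accepts.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Amplify}]
(i) Call a matrix \emph{normalized} if all its squared column norms lie in $[1-\theta,1+\theta]$. Modify the weak certifier $\psi$ so that it also rejects matrices that are not normalized. By~\eqref{Eq:Good}, it still accepts with probability at least $N^{-a}$ for some $a$. Every accepted $Y$ now satisfies $\Lambda_k(s\Gamma(Y))\le2\theta$. Fix $b$, put $h_0=N^{-2a-b-1}$, and run Algorithm~\ref{Algo} with $R$ a sufficiently large power of $N$.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwIn{$X\in\R^{n\times p}$}
\Begin{
\textbf{Step 1:} Reject if $X$ is not normalized.\;
\textbf{Step 2:} Form $Y$ from $X$ by keeping each entry independently with probability $1/4$, and replacing the other entries by those of a fresh $Q$-matrix. Run $\psi$ on $Y$. Repeat until $R$ matrices $Y_1,\dots,Y_R$ have been accepted. Reject if this takes more than $N^{b+1}R/h_0$ trials.\;
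\textbf{Step 3:} Let $Z_i\leftarrow Y_i-X/4$, $\Delta\leftarrow R^{-1}\sum_iZ_i$ and $H\leftarrow R^{-1}\sum_i\Gamma(Z_i)$.\;
\textbf{Step 4:} Accept if $\|\Delta\|_\Fr\le\theta/16$ and $\|H\|_\Fr\le\theta$. Otherwise reject.\;
}
\caption{A strong certifier built from a weak certifier $\psi$.}
\label{Algo}
\end{algorithm}

\emph{Soundness.} Suppose that the algorithm accepts. Expanding $Y_i=X/4+Z_i$ gives
\[
\frac1R\sum_{i=1}^R\Gamma(Y_i)=\frac1{16}\Gamma(X)+\frac14(X^\top\Delta+\Delta^\top X)^\circ+H .
\]
Let $u$ be a $k$-sparse unit vector for which $x:=s\,u^\top\Gamma(X)u\ge0$. Since $X$ is normalized and $\theta\le1$, we have $\|Xu\|_2^2\le2+x$, and every column has norm at most $\sqrt2$. Therefore
\[
|u^\top(X^\top\Delta+\Delta^\top X)^\circ u|\le2\|\Delta\|_\Fr\bigl(\sqrt{2+x}+\sqrt2\bigr)\le\frac\theta8(3+x).
\]
It follows that $x/16\le2\theta+\theta(3+x)/32+\theta$. As $\theta\le1$, this gives $x\le99\theta$.

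\emph{Acceptance probability.} Let $\mathcal E$ be the event that one trial of Step~2 is accepted, and put $h(X)=\Prob(\mathcal E\mid X)$. Lemma~\ref{Lemma:Reverse}, applied to the acceptance probability of $\psi$ as a function of its input, gives $\E\{1/h(X)\}\le N^{2a}$. Hence $\Prob\{h(X)<h_0\}\le N^{-b-1}$. From now on, condition on an $X$ that satisfies~\eqref{Eq:Good} and $h(X)\ge h_0$. Step~1 then passes. By Markov's inequality, Step~2 runs out of trials with probability at most $N^{-b-1}$.

In one trial, $Z=Y-X/4$ has independent centred entries with sub-Gaussian norm at most $K=C\sqrt{\ell/n}$. For a vector $z$ with such entries, a fixed vector $v$, a fixed matrix $B$ and $x>0$, each of the events
\[
v^\top z>CK\|v\|_2\sqrt x,\qquad
z^\top Bz-\E z^\top Bz>CK^2\bigl(\|B\|_\Fr\sqrt x+\|B\|_\op x\bigr)
\]
has probability at most $2e^{-x}$. These are the inequalities of Hoeffding and of Hanson and Wright \citep{RudVer13}. If $B$ is a symmetric $p\times p$ matrix with $\|B\|_\Fr\le1$, then $\langle B,\Gamma(Z)\rangle$ is a centred quadratic form in the entries of $Z$. Its matrix $I_n\otimes B^\circ$ has Frobenius norm at most $\sqrt n$ and operator norm at most one. For large $n$ we have $1+\log(2/h_0)\le\ell$. Applying Lemma~\ref{Lemma:Level} in every direction of unit Frobenius norm, we obtain
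\[
\|\E(Z\mid\mathcal E)\|_\Fr\le\frac{C\ell}{\sqrt n},\qquad
\|\E\{\Gamma(Z)\mid\mathcal E\}\|_\Fr\le C\Bigl(\frac{\ell^{3/2}}{\sqrt n}+\frac{\ell^2}{n}\Bigr).
\]
Both bounds are $o(\theta)$ by~\eqref{Eq:ell}.

If the trials were continued without a time limit, the $Z_i$ would be independent with the law of $Z$ given $\mathcal E$. Under this law, $\|Z\|_\Fr$ and $\|\Gamma(Z)\|_\Fr$ have second moments at most $N^{O(1)}/h_0$. Since $\theta\ge n^{-1/2}$, Chebyshev's inequality shows that a polynomial $R$ brings $\Delta$ and $H$ within $\theta/32$ of their means in Frobenius norm, except with probability $N^{-b-1}$. Step~4 then accepts. The total probability of rejection is at most $N^{-b}$ for large $n$.

(ii) Run Step~2 on the entries of $A$ above the diagonal, resampling them as uniform signs. Let $\Delta=R^{-1}\sum_iY_i-A/4$, and accept if $\|\Delta\|_\Fr\le\lambda$. On acceptance, convexity and~\eqref{Eq:F} give $D_k(A)/4\le2\lambda$, so the algorithm is sound. Given $A$, the entries of $Z=Y-A/4$ above the diagonal are independent, centred and bounded by $2$. When $h(A)\ge h_0$, Hoeffding's inequality and Lemma~\ref{Lemma:Level} give $\|\E(Z\mid\mathcal E)\|_\Fr=O(\sqrt{\log p})=o(\lambda)$. The bounds on $h$, on the number of trials and on the sampling error are the same as in (i).
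\end{proof}

The next lemma is a case of the reverse hypercontractive inequality of \citet[Corollary~1.11]{MosOleSen13}. They work on finite spaces, so we include a short proof for general ones.

\begin{lemma}
\label{Lemma:Reverse}
Let $X$ have finitely many independent coordinates. Let $Y$ keep each coordinate independently with probability $1/4$ and resample it otherwise, and write $\cT f(X)=\E\{f(Y)\mid X\}$. If $0\le f\le1$ and $\E f>0$, then
\[
\E(1/\cT f)\le(\E\sqrt f)^{-2}\le(\E f)^{-2}.
\]
\end{lemma}

\begin{proof}
The second inequality is clear. With $\|f\|_r=(\E f^r)^{1/r}$, the first reads $\|\cT f\|_{-1}\ge\|f\|_{1/2}$. By monotone convergence, it is enough to prove it for bounded functions that are bounded away from zero. For one coordinate, rescale so that $\E f=1$, and put $y=\sqrt f$. Then $\cT f=(3+y^2)/4$, and
\[
(9-8y+3y^2)(3+y^2)-16=(y-1)^2(3y^2-2y+11)\ge0 .
\]
Hence $\E(1/\cT f)\le\E(9-8y+3y^2)/4=3-2\E y\le(\E y)^{-2}$.

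For several coordinates, write $\cT=\cT_1\cT'$, where $\cT_1$ acts on the first one. Taking norms in the first coordinate only,
\[
\|\cT_1\cT'f\|_{-1}\ge\|\cT'f\|_{1/2}\ge\cT'\|f\|_{1/2},
\]
because $\|\cdot\|_{1/2}$ is concave on nonnegative functions. Now take $\|\cdot\|_{-1}$ in the remaining coordinates and use induction.
\end{proof}

The final lemma is the usual argument behind level-one inequalities \citep[see, e.g.][]{Tal96}.

\begin{lemma}
\label{Lemma:Level}
Let $v,w\ge0$, and let $\xi$ be integrable with $\Prob(\xi>v\sqrt x+wx)\le2e^{-x}$ for all $x>0$. If $\Prob(\mathcal E)\ge h>0$, then $\E(\xi\mid\mathcal E)\le v\sqrt L+wL$, where $L=1+\log(2/h)$.
\end{lemma}

\begin{proof}
Put $\phi(x)=v\sqrt x+wx$. For $x>0$ we have $\Prob\{\xi>\phi(L-1+x)\mid\mathcal E\}\le e^{-x}$. So, given $\mathcal E$, the variable $\xi$ is stochastically dominated by $\phi(L-1+\zeta)$, where $\zeta$ is standard exponential. Since $\phi$ is concave, Jensen's inequality gives the result.
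\end{proof}

\begin{thebibliography}{99}

\bibitem[{Bandeira, Kunisky and Wein(2020)}]{BanKunWei20}Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020) Computational hardness of certifying bounds on constrained PCA problems. \emph{Innovations in Theoretical Computer Science}. arXiv:1902.07324.

\bibitem[{Berthet and Rigollet(2013)}]{BerRig13}Berthet, Q. and Rigollet, P. (2013) Complexity theoretic lower bounds for sparse principal component detection. \emph{Conference on Learning Theory}, 1046--1066.

\bibitem[{Bourgain et al.(2011)}]{BouDilFor11}Bourgain, J., Dilworth, S., Ford, K., Konyagin, S. and Kutzarova, D. (2011) Explicit constructions of RIP matrices and related problems. \emph{Duke Math. J.}, \textbf{159}, 145--185.

\bibitem[{Brennan and Bresler(2019)}]{BreBre19}Brennan, M. and Bresler, G. (2019) Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. \emph{Conference on Learning Theory}. arXiv:1902.07380.

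\bibitem[{Brennan, Bresler and Huleihel(2018)}]{BreBreHul18}Brennan, M., Bresler, G. and Huleihel, W. (2018) Reducibility and computational lower bounds for problems with planted sparse structure. \emph{Conference on Learning Theory}. arXiv:1806.07508.

\bibitem[{Brennan, Bresler and Huleihel(2019)}]{BreBreHul19}Brennan, M., Bresler, G. and Huleihel, W. (2019) Universality of computational lower bounds for submatrix detection. \emph{Conference on Learning Theory}. arXiv:1902.06916.

\bibitem[{Bresler and Harbuzova(2025)}]{BreHar25}Bresler, G. and Harbuzova, A. (2025) Computational equivalence of spiked covariance and spiked Wigner models via Gram--Schmidt perturbation. arXiv:2503.02802.

\bibitem[{Bresler and Jiang(2023)}]{BreJia23}Bresler, G. and Jiang, T. (2023) Detection-recovery and detection-refutation gaps via reductions from planted clique. \emph{Conference on Learning Theory}, 5850--5889.

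\bibitem[{Cand\`es and Tao(2005)}]{CanTao05}Cand\`es, E. J. and Tao, T. (2005) Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, \textbf{51}, 4203--4215.

\bibitem[{Ding et al.(2021)}]{DinKunWeiBan21}Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2021) The average-case time complexity of certifying the restricted isometry property. \emph{IEEE Trans. Inform. Theory}, \textbf{67}. arXiv:2005.11270.

\bibitem[{Hirahara and Shimizu(2024)}]{HirShi24}Hirahara, S. and Shimizu, N. (2024) Planted clique conjectures are equivalent. \emph{ACM Symposium on Theory of Computing}. ECCC TR24-058.

\bibitem[{Koiran and Zouzias(2014)}]{KoiZou14}Koiran, P. and Zouzias, A. (2014) Hidden cliques and the certification of the restricted isometry property. \emph{IEEE Trans. Inform. Theory}, \textbf{60}. arXiv:1211.0665.

\bibitem[{K\"ummerle and Mixon(2026)}]{KumMix26}K\"ummerle, C. and Mixon, D. G. (2026) Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475.

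\bibitem[{Ledoux and Talagrand(1991)}]{LedTal91}Ledoux, M. and Talagrand, M. (1991) \emph{Probability in Banach Spaces}. Springer, Berlin.

\bibitem[{Madow(1949)}]{Mad49}Madow, W. G. (1949) On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, \textbf{20}, 333--354.

\bibitem[{Mossel, Oleszkiewicz and Sen(2013)}]{MosOleSen13}Mossel, E., Oleszkiewicz, K. and Sen, A. (2013) On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, \textbf{23}. arXiv:1108.1210.

\bibitem[{Rudelson and Vershynin(2013)}]{RudVer13}Rudelson, M. and Vershynin, R. (2013) Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, \textbf{18}, no.~82.

\bibitem[{Talagrand(1996)}]{Tal96}Talagrand, M. (1996) How much are increasing sets positively correlated? \emph{Combinatorica}, \textbf{16}, 243--258.

\bibitem[{Vershynin(2012)}]{Ver12}Vershynin, R. (2012) Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, 210--268. Cambridge University Press.

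\bibitem[{Wang, Berthet and Plan(2016)}]{WanBerPla16}Wang, T., Berthet, Q. and Plan, Y. (2016) Average-case hardness of RIP certification. \emph{Advances in Neural Information Processing Systems}, \textbf{29}. arXiv:1605.09646.

\bibitem[{Xu(2024)}]{Xu24}Xu, J. (2024) Switching graph matrix norm bounds: from i.i.d.\ to random regular graphs. arXiv:2411.14314.

\end{thebibliography}
\end{document}
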